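# Local Linear Regression for Spherical Data in Growing Dimension: Bias, Variance, and Normality Under Log-Lipschitz Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias and variance of local linear regression on the sphere $\mathbb S^{d-1}$ are known for fixed $d$. We obtain them when $d$ may grow with the sample size $n$. The kernel weights must be replaced by saturated weights, found by solving one scalar equation, and the variance acquires a second term. We assume dimension-free smoothness bounds on the log design density, the noise variance and the regression function, and a nonincreasing kernel that satisfies a fourth-moment condition and localizes when $d$ is bounded. The only condition on the effective sample size is that the new variance expression tends to zero. Under these assumptions we also characterize asymptotic normality. For the Langevin kernel, with $d\to\infty$ and $d=o(n)$, we find an explicit concentration $\kappa_*$ beyond which the variance is of exact order $(\kappa/\kappa_*-1)/d$, provided that $\kappa/\kappa_*$ stays above one and is $o(d)$. For localizing kernels and a mean vector bounded away from zero, the expansions extend to responses on a sphere of dimension $q-1$, where $q$ is bounded, or is arbitrary if the fit stays away from interpolation.

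KEY WORDS: Deterministic equivalent; High dimension; Langevin kernel; Leverage; Local smoothing; Tangent normal decomposition.

## 1. INTRODUCTION

Directions in the plane or in space are the traditional subject of spherical statistics. Normalized word counts, expression profiles, shapes and learned embeddings are also points on a sphere, but on one with many dimensions. An approximation that fixes the dimension while the sample grows may describe such data poorly.

Di Marzio, Panzera, and Taylor (2014), henceforth DPT, introduced local polynomial regression with a predictor on $\mathbb S^{d-1}$. Their Theorem 3.2 gives the local linear fit the conditional bias $b_2(\kappa)\Delta m(x)/\{2(d-1)\}$, the conditional variance $\nu_0(\kappa)s^2(x)/\{nf(x)\}$, and a normal limit. Here $m$ is the regression function, $s^2$ the noise variance and $f$ the design density, while $b_2(\kappa)$ and $\nu_0(\kappa)$ are the second moment and the squared $L_2$ norm of the kernel. The variance is the same as for the local constant fit. Their Theorem 5.2 treats spherical responses one coordinate at a time.

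These results parallel the Euclidean ones of Ruppert and Wand (1994). Related theory covers unknown manifolds (Cheng and Wu 2013), a projected fit on the sphere (García-Portugués et al. 2016), and responses in metric spaces (Im and Jeon 2026; Im 2026). In all of this work the dimension is fixed. Lafferty and Wasserman (2008) let it grow slowly under sparsity, and obtain rates.

Precise results in growing dimension concern local constant smoothing. Zavatone-Veth and Pehlevan (2024) analyze the Nadaraya–Watson estimator on the sphere as a random energy model, with $\log n$ proportional to $d$. Biroli and Mézard (2024) do the same for density estimation. As in Ben Arous, Bogachev, and Molchanov (2005), a few observations carry almost all the weight once the kernel is concentrated enough. We know of no published counterpart for the local linear fit. Its Gram matrix has a growing order and extremely unequal weights, and need not be close to its expectation.

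In this article we remove the restriction to fixed dimension from the theorem of DPT. The correct formulas involve the kernel $K$ only through the *saturated weights* $K(\theta)/\{\lambda+\theta^2K(\theta)\}$, where $\theta$ is the angle from the estimation point and $\lambda$ solves a scalar equation. We require dimension-free bounds on the smoothness of $\log f$, $s^2$ and $m$, and kernel conditions analogous to those of DPT. In place of their assumption that $\nu_0(\kappa)/n\to0$, we ask only that the new variance expression tend to zero. The ratios between weights are unrestricted, and the fit may come close to interpolation. For a flat kernel and a uniform design with $d$ of order $n$, the requirement is just $n-d\to\infty$.

One consequence is that the two fits need not have the same variance. Take the Langevin kernel under the same smoothness assumptions, with $d\to\infty$ and $\log d=o(\log n)$. At any fixed multiple, larger than one, of a critical concentration, the local constant variance stays away from zero. The local linear variance is of order $1/d$.

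The tools come from random matrix theory. The equation for $\lambda$ is the Marchenko–Pastur (1967) equation at the origin; see El Karoui (2009) for weighted samples, and Dereziński et al. (2020) for the related approximation of random projections. With observations and covariates interchanged, our second variance term resembles the variance of ridgeless regression (Cheng and Montanari 2024; Misiakiewicz and Saeed 2024). We use leave-one-out arguments, as in El Karoui et al. (2013), and integration by parts, as in Haff (1979) and Pastur and Shcherbina (2011). What is needed here in addition is control of the intercept, with a vanishing relative error, when the effective residual degrees of freedom diverge arbitrarily slowly.

Section 2 defines the saturated weights. Section 3 contains the main theorem and its application to the Langevin kernel. Section 4 deals with spherical responses. All proofs are in the Appendix.

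## 2. PRELIMINARIES

Put $k:=d-1\ge1$ and fix $x\in\mathbb S^{d-1}$. The design points $X_1,\dots,X_n$ are independent with density $f$, and we write $\mathcal X$ for the whole design. The tangent–normal decomposition is
$$X_i=x\cos\theta_i+\xi_i\sin\theta_i,\qquad \theta_i\in(0,\pi),\quad \xi_i\in\Omega_x,$$
where $\Omega_x$ is the set of unit vectors orthogonal to $x$. Let $\sigma$ be the uniform probability measure on $\Omega_x$. The mean of a function $h$ over the parallel at angle $\theta$ is
$$h^\circ(\theta):=\int h(x\cos\theta+\xi\sin\theta)\,\sigma(d\xi).$$
We write $\Delta$ for the Laplace–Beltrami operator and $|\cdot|$ for the Euclidean norm.

Given a kernel $K\ge0$ on $[0,\pi]$, set $w_i:=K(\theta_i)$. The local linear estimator $\hat m(x)$ of DPT is the solution for $c_0$ of
$$\min_{c_0,\;c_1\perp x}\ \sum_{i=1}^n w_i\,(Y_i-c_0-\theta_i\xi_i'c_1)^2 .$$
It is almost surely unique when more than $k$ weights are positive. It has the form
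$$\hat m(x)=\sum\ell_iY_i,\qquad\text{with}\quad\sum\ell_i=1,\quad\sum\ell_i\theta_i\xi_i=0. \tag{1}$$

When more than $k$ weights are positive, there is a unique $\lambda>0$ such that
$$p_i:=\frac{w_i\theta_i^2}{\lambda+w_i\theta_i^2}\qquad\text{satisfy}\qquad\sum p_i=k. \tag{2}$$
The saturated weights are
$$a_i:=\frac{w_i/(\lambda+w_i\theta_i^2)}{\sum_jw_j/(\lambda+w_j\theta_j^2)}. \tag{3}$$
From them we form
$$b:=\sum a_i\theta_i^2,\qquad D:=\sum p_i(1-p_i),\qquad \bar p:=\sum a_ip_i,$$
$$V_i:=a_i^2+\frac{\bar p\,a_ip_i}{D},\qquad V:=\sum V_i=\sum a_i^2+\frac{\bar p^{\,2}}{D}. \tag{4}$$
These quantities depend on the design only through the angles. The number $p_i$ approximates the leverage of observation $i$ in the fit of the slopes, and $D$ measures the distance of that fit from interpolation. We will see that $b$ takes the place of $b_2(\kappa)$, and $V$ that of $\nu_0(\kappa)/\{nf(x)\}$.

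## 3. SPHERICAL–LINEAR REGRESSION

Consider the model
$$Y_i=m(X_i)+s(X_i)\epsilon_i,\qquad i=1,\dots,n.$$
The errors are iid, independent of the design, and have a fixed law with mean zero and variance one. The dimension $d$, the point $x$ and the functions $f$, $m$, $s$, $K$ may all change with $n$.

### 3.1 Local Linear Estimator

**Theorem 3.1.** Suppose that, for a constant $L$ not depending on $n$,

(i) $\log f$ and $s^2$ are $L$-Lipschitz, $1/L\le s^2\le L$, and $m$ is twice continuously differentiable, with gradient and Hessian of operator norm at most $L$;

(ii) $K$ is nonincreasing, more than $k$ weights are positive with probability tending to one, and $\sum a_i\theta_i^4=O_p(b^2)$;

(iii) $b/k\to0$ in probability;

(iv) $V\to0$ in probability.

Then
$$E[\hat m(x)\mid\mathcal X]-m(x)=\sum a_i\{m^\circ(\theta_i)-m(x)\}+o_p(b), \tag{5}$$
$$\operatorname{var}[\hat m(x)\mid\mathcal X]=\sum V_i\,(s^2)^\circ(\theta_i)+o_p(V). \tag{6}$$
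The conditional law of $\hat m(x)$, standardized by its conditional mean and variance, converges in probability to $N(0,1)$ if
$$\max_ia_i^2/V\to0\quad\text{in probability}. \tag{7}$$
When the errors are not Gaussian, (7) is also necessary. If in addition

(v) $b\to0$ in probability, and the Hessians of $m$ are equicontinuous at $x$, uniformly in $n$,

then
$$E[\hat m(x)\mid\mathcal X]-m(x)=\frac{b\,\Delta m(x)}{2(d-1)}+o_p(b),\qquad \operatorname{var}[\hat m(x)\mid\mathcal X]=Vs^2(x)+o_p(V). \tag{8}$$

*Proof.* See the Appendix. □

Assumption (iii) is automatic when $d\to\infty$. Assumptions (ii)–(iv) and condition (7) involve only the kernel and the observed angles.

**Remark 3.1.** The classical formulas correspond to small leverages. Equation (2) gives
$$\max p_i\le k\max_i w_i\theta_i^2\Big/\sum w_j\theta_j^2 .$$
If this bound tends to zero, then $a_i\sim w_i/\sum w_j$ uniformly, $D\sim k$, and $\bar p^{\,2}\le\sum a_i^2\sum p_i^2=o(k\sum a_i^2)$.

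For example, fix $d$ and $f$, and take the Langevin kernel $K(\theta)\propto e^{\kappa\cos\theta}$ with $\kappa\to\infty$ and $n\kappa^{-k/2}\to\infty$. Chebyshev's inequality then gives $b\sim b_2(\kappa)$ and $V\sim\nu_0(\kappa)/\{nf(x)\}$, so that (8) is the result of DPT. For fixed $d$, $f$, $m$ and $s$, our proof of (8) needs less than (i). It is enough that $f$ be positive and continuous at $x$, that $s^2$ be bounded and continuous at $x$, and that $m$ be bounded and twice differentiable at $x$.

**Remark 3.2.** The theorem reaches the interpolation threshold. Let the design be uniform, $K\equiv1$, and $k/n\to c\in(0,1]$ with $n>k$. All angles tend to $\pi/2$ uniformly, so $p_i\sim k/n$ and $1-p_i\sim1-k/n$. Hence
$$V\sim\frac1n+\frac{k}{n(n-k)}=\frac1{n-k},$$
and (iv) holds exactly when $n-d\to\infty$.

If $n-d$ stays bounded, the variance does not tend to zero. Indeed, $1/\sum\ell_i^2$ is the squared distance of $(1,\dots,1)'$ from the column space of the matrix with rows $\theta_i\xi_i'$. By the symmetry $\xi_i\mapsto-\xi_i$, its expectation is $n-k$.

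**Remark 3.3.** The proof uses $f$ only through the law of $\xi_i$ given $\theta_i$, so $f$ may be multiplied by any function of the angle. Strongly anisotropic designs, whose log density has a Lipschitz constant growing with $d$, are not covered. Nor does the theorem remove the curse of dimensionality. Under a uniform design, $b\to0$ requires $d=o(\log n)$. In higher dimension, (5) identifies the quantity that is actually estimated.

### 3.2 The Langevin Kernel

Define $\theta_*\in(0,\pi/2)$ and $\kappa_*$ by
$$\sin\theta_*=(k/n)^{1/k},\qquad \kappa_*:=\frac{k\cos\theta_*}{\sin^2\theta_*}.$$
When $\log n$ is proportional to $d$, the value $\kappa_*$ agrees to first order with the condensation threshold of Zavatone-Veth and Pehlevan (2024) for the local constant fit.

**Theorem 3.2.** Assume (i), and let $d\to\infty$ with $d=o(n)$. Take $K(\theta)\propto e^{\kappa\cos\theta}$ with $\kappa=\beta\kappa_*$, where $\liminf\beta>1$ and $\beta=o(d)$. Then (ii)–(iv) and (7) hold, $\beta D/k\to1$ in probability, and
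$$E[\hat m(x)\mid\mathcal X]=m^\circ(\theta_*)+o_p(\theta_*^2),\qquad \operatorname{var}[\hat m(x)\mid\mathcal X]=\frac{\beta-1}{d-1}\,(s^2)^\circ(\theta_*)\{1+o_p(1)\}.$$
If also $\log d=o(\log n)$, the conditional variance of the local constant estimator $\sum w_iY_i/\sum w_i$ is bounded away from zero in probability.

*Proof.* See the Appendix. □

When $d\to\infty$ and $d=o(\log n)$, we have $\theta_*\sim n^{-1/k}\to0$ and $\kappa_*\sim kn^{2/k}$. The local linear estimator is then consistent and asymptotically normal throughout the stated range of $\beta$, while the local constant estimator is inconsistent. The reason is visible in (3). An observation cannot have leverage above one, so the slopes absorb the excess weight of the nearest points and spread it over about $d$ of them.

## 4. SPHERICAL–SPHERICAL REGRESSION

Now let the pairs $(X_i,Y_i)$ be iid with $Y_i\in\mathbb S^{q-1}$, where $q$ may also depend on $n$. Put
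$$\mu(x):=E[Y\mid X=x],\qquad \Sigma(x):=\operatorname{var}[Y\mid X=x].$$
The target is the mean direction $\boldsymbol m(x):=\mu(x)/|\mu(x)|$. The estimator of DPT is $\hat{\boldsymbol m}(x):=\sum\ell_iY_i/|\sum\ell_iY_i|$, taken to be any unit vector if the sum vanishes. Let $P:=I_q-\boldsymbol m(x)\boldsymbol m(x)'$.

**Theorem 4.1.** Assume (ii)–(iv), and let $\log f$ be $L$-Lipschitz. Suppose that $e'\mu$ satisfies the conditions imposed on $m$ in (i) and (v), uniformly over unit vectors $e$, and that $b\to0$ in probability. Suppose also that $\Sigma$ is $L$-Lipschitz in trace norm, $|\mu(x)|\ge1/L$, and
$$\min(d,q)=O_p(D). \tag{9}$$
Then, in Euclidean norm and trace norm respectively,
$$E[\hat{\boldsymbol m}(x)\mid\mathcal X]-\boldsymbol m(x)=\frac{b\,P\Delta\mu(x)}{2(d-1)|\mu(x)|}+o_p(b)+O_p(V),$$
$$\operatorname{var}[\hat{\boldsymbol m}(x)\mid\mathcal X]=\frac{V}{|\mu(x)|^2}\,P\Sigma(x)P+o_p(V).$$
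Under (7), the standardized $e'\hat{\boldsymbol m}(x)$ is asymptotically normal for any unit vectors $e$ with $e'P\Sigma(x)Pe\ge1/L$.

*Proof.* See the Appendix. □

Condition (9) follows from the other assumptions when $q$ is bounded. It holds for every $q$ when $D/k$ stays away from zero, as in Theorem 3.2 with bounded $\beta$.

The factor $P/|\mu(x)|$ does not appear in Theorem 5.2 of DPT. Their proof takes $|\sum\ell_iY_i|\to1$, which for unit responses means that there is no noise at $x$. In fixed dimension, factors of this kind appear in Lin et al. (2017) and Meilán-Vila et al. (2021).

## APPENDIX

Throughout, $C$ and $C_r$ denote constants that do not depend on $n$, $d$, $q$ or the indices, and $\|\cdot\|_r$ is the $L_r$ norm. We discard observations with $w_i=0$, identify the tangent space at $x$ with $\mathbb R^k$, and put $\rho_i:=\theta_i/\sqrt b$.

The theorems rest on the following description of the weights $\ell_i$.

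**Proposition A.1.** Let the angles be nonrandom and $K$ nonincreasing, with more than $k$ positive weights. Suppose that $\sum a_i\rho_i^4\le C$, $b/k\to0$ and $V\to0$. Let the $\xi_i$ be independent, with densities $g_i$ relative to $\sigma$ such that $\log g_i$ is $C\theta_i$-Lipschitz.

(a) Let $y_i:\Omega_x\to\mathbb R^q$ satisfy $|y_i|\le C\rho_i^2$ and have $C\rho_i^2$-Lipschitz coordinates. If $\min(k,q)=O(D)$, then
$$\sum\ell_iy_i(\xi_i)=\sum a_i\int y_i\,d\sigma+o_p(1).$$

(b) Let $\varphi_i:\Omega_x\to\mathbb R$ be bounded by $C$ and $C\theta_i$-Lipschitz. Then
$$\sum\ell_i^2\varphi_i(\xi_i)=\sum V_i\int\varphi_i\,d\sigma+o_p(V).$$

(c) $\max_i|\ell_i-a_i|=o_p(V^{1/2})$.

We first record some identities, and then prove three lemmas. From (2) and (3),
$$\sum a_i=\sum a_i\rho_i^2=1,\qquad p_i=ka_i\rho_i^2\le1. \tag{A.1}$$
Since $a_i\propto(\lambda/w_i+\theta_i^2)^{-1}$ is nonincreasing in $\theta_i$, Chebyshev's sum inequality gives
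$$\bar p/k=\sum a_i^2\rho_i^2\le\sum a_i^2. \tag{A.2}$$
If $D\ge k/2$, this yields $\bar p/D\le2V$. If $D<k/2$, then
$$k/2\le\sum p_i^2=k\sum a_i\rho_i^2p_i\le k(C\bar p)^{1/2},$$
so $\bar p$ is bounded below and $1/D\le CV$. In both cases
$$\bar p/D\le CV,\qquad \sum V_i\theta_i^2\le b\Big(\sum a_i^2+\bar p/D\Big)\le CbV. \tag{A.3}$$
The same dichotomy shows that $D\to\infty$ whenever $k\to\infty$. Also, $\max a_i\le V^{1/2}\to0$.

Set
$$z_i:=\sqrt k\,\xi_i,\qquad u_i:=\rho_iz_i,\qquad \omega_i:=\frac{a_i}{1-p_i},\qquad t_i:=\frac{p_i}{1-p_i}.$$
The $\omega_i$ are proportional to the $w_i$. Define
$$G:=\sum\omega_iu_iu_i'=\sum t_i\xi_i\xi_i',\qquad \gamma:=G^{-1}\sum\omega_iu_i,\qquad v_i:=\omega_i(1-u_i'\gamma).$$
Eliminating the slopes from the least squares problem gives
$$\ell_i=v_i/S,\qquad \sum v_iu_i=0,\qquad S:=\sum v_i=\sum v_i^2/\omega_i. \tag{A.4}$$

In Lemmas A.2–A.4 we assume that $k\to\infty$, so that $D\to\infty$. Each bound holds for fixed $r$ and all large $n$. For an index set $I$ with at most three elements, put
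$$R_I:=\Big(\sum_{j\notin I}t_j\xi_j\xi_j'\Big)^{-1},\qquad \tau_I:=\operatorname{tr}R_I/k,\qquad F_I:=\operatorname{tr}R_I^2 .$$

We use three standard bounds for $\xi\sim\sigma$ and $z=\sqrt k\,\xi$ (see, e.g., Ledoux 2001). For a matrix $H$ with Hilbert–Schmidt norm $|H|$, square in the second bound, and a 1-Lipschitz function $h$,
$$\|Hz\|_r\le C_r|H|,\qquad \|z'Hz-\operatorname{tr}H\|_r\le C_r|H|,\qquad \Big\|h(\xi)-\int h\,d\sigma\Big\|_r\le C_rk^{-1/2}. \tag{A.5}$$
The densities $g_i$ are bounded above and below, so these bounds also hold for $\xi_i$. The third gives $\|g_i-1\|_{L_r(\sigma)}\le C_rk^{-1/2}$.

**Lemma A.2.** We have $\|\tau_I-1\|_r\le C_rD^{-1/2}$ and $\|F_I\|_r\le C_rk^2/D$.

*Proof.* Drop the subscript $I$, and let sums run over $i\notin I$. There are at least $k+D$ observations, because $D\le\sum(1-p_i)$. Writing the $\xi_i$ as normalized Gaussian vectors and comparing with an inverse Wishart matrix shows that $\tau$ has finite moments of any fixed order once $D$ is large. All expectations below are therefore finite.

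Let $h_i:=t_i\xi_i'R\xi_i\in[0,1]$, so that $\sum h_i=k$. Set $\hat D:=\sum p_i(1-h_i)$. By (2), $\sum(1-p_i)h_i-\hat D\in[0,3]$. Moreover,
$$p_i(1-h_i)+(1-p_i)h_i\ge p_i(1-p_i).$$
Summing gives the deterministic bound
$$\hat D\ge D/2-3. \tag{A.6}$$

Fix $i$ and all vectors other than $\xi_i$. Let $e_1,\dots,e_{k-1}$ be an orthonormal basis of $\xi_i^\perp$, with directional derivatives $\partial_j$ and gradient $\nabla_i$ on $\Omega_x$. Let $A$ be a symmetric matrix and $\psi$ a scalar, both smooth in $\xi_i$. The divergence theorem, applied to the tangential part of $g_i\psi A\xi_i$, gives
$$E\Big[\psi\Big\{k\xi_i'A\xi_i-\operatorname{tr}A-\sum_je_j'(\partial_jA)\xi_i\Big\}\Big]=E\big[\xi_i'A(\nabla_i\psi+\psi\nabla_i\log g_i)\big]. \tag{A.7}$$
Write $Q_l:=\xi_i'R^l\xi_i$. We use repeatedly that
$$\partial_jR=-t_iR(e_j\xi_i'+\xi_ie_j')R,\qquad \sum_it_i\xi_i'R^{l+1}\xi_i=\operatorname{tr}R^l,\qquad \sum_i p_i^2/t_i\le D .$$

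First take $A=R$ and $\psi=\psi(\tau)$. The braces in (A.7) equal
$$kQ_1-k\tau(1-h_i)+t_i(Q_2-2Q_1^2),\qquad\text{where }|Q_2-2Q_1^2|\le Q_2 .$$
Multiply by $p_i/k$ and sum over $i$. Since $p_iQ_1=(1-p_i)h_i$, the braces sum to $\hat D(1-\tau)+O(1+\tau)$.

On the right side, $\nabla_i\tau$ is the tangential part of $-2t_iR^2\xi_i/k$, and $|R\xi_i||R^2\xi_i|\le k\tau Q_2$. The terms in $\nabla_i\psi$ thus contribute at most $2\tau^2|\psi'|$. By the Cauchy–Schwarz inequality, the terms in $\nabla_i\log g_i$ contribute at most $C|\psi|k^{-1}(Dk\tau)^{1/2}\le C|\psi|\tau^{1/2}$. Hence
$$\big|E[\psi\hat D(\tau-1)]\big|\le C\,E\big[(1+\tau)|\psi|+\tau^2|\psi'|\big].$$
With $\psi=(\tau-1)^{2r-1}$ for an integer $r\ge1$, this and (A.6) give
$$D\,E(\tau-1)^{2r}\le C_rE\big[(\tau-1)^{2r-2}+(\tau-1)^{2r}\big].$$
Absorbing the last term and applying Hölder's inequality proves the first claim.

Next take $A=R^2$ and $\psi=F^{r-1}$. The braces equal
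$$k(1+t_i\tau)Q_2-F(1-h_i)+t_i(2Q_3-4Q_1Q_2),\qquad\text{where }0\le Q_1Q_2\le Q_3 .$$
Multiply by $p_i$ and sum. The first terms sum to at most $k^2\tau(1+\tau)$, the second to $-F\hat D$, and the third to at most $2F$ in absolute value.

Now $\nabla_iF$ is the tangential part of $-4t_iR^3\xi_i$, and $|R^2\xi_i||R^3\xi_i|\le FQ_3$. The terms in $\nabla_i\psi$ contribute at most $4(r-1)\psi F$. Those in $\nabla_i\log g_i$ contribute at most
$$C\psi(D\operatorname{tr}R^3)^{1/2}\le C\psi(DFk\tau)^{1/2}\le\psi(DF/8+Ck\tau).$$
By (A.6), $D\,EF^r\le C_rk^2E[F^{r-1}(1+\tau)^2]$. Hölder's inequality and the first claim finish the proof. □

Let $J:=D^{1/4}$. Let $\mathcal E_I$ be the event that the eigenvalues of $R_I$, each truncated at $k/J$, sum to at least $k/2$. This event depends only on the matrices $\xi_j\xi_j'$ with $j\notin I$, and it increases with $I$. By Lemma A.2, $\mathcal E:=\mathcal E_\emptyset$ has probability tending to one. Put $\Lambda:=k/D$ and
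$$\eta_{i,I}:=\frac{1+t_i}{1+t_i\xi_i'R_I\xi_i}\ \ (i\in I),\qquad \gamma_I:=R_I\sum_{j\notin I}\omega_ju_j,\qquad \chi_I:=\Lambda^{-1/2}\gamma_I1_{\mathcal E_I}.$$
We abbreviate $\eta_i:=\eta_{i,\{i\}}$, $\chi_i:=\chi_{\{i\}}$ and $\chi:=\chi_\emptyset$. The Sherman–Morrison formula gives, on $\mathcal E$,
$$v_i=a_i\eta_i\big(1-\Lambda^{1/2}\rho_iz_i'\chi_i\big). \tag{A.8}$$
The essential point is that $\chi_i$ does not depend on $\xi_i$.

**Lemma A.3.** Uniformly in the indices:

(a) $\|(\eta_{i,I}-1)1_{\mathcal E_I}\|_r\le C_rD^{-1/2}$.

(b) $\|\chi_I\|_r\le C_r$ for $|I|\le2$, and $\|\chi_I-\chi_{I\cup\{j\}}\|_r\to0$ for $|I|\le1$.

(c) For nonrandom vectors $c_i$ of any dimension,
$$\Big\|1_{\mathcal E}\sum c_i(v_i-a_i)\Big\|_2\le CD^{-1/2}\Big(\sum a_i|c_i|^2\Big)^{1/2}.$$

*Proof.* (a) Let $Q:=\xi_i'R_I\xi_i$. By (A.5) and Lemma A.2, $\|Q-1\|_r\le C_rD^{-1/2}$. Since $|\eta_{i,I}-1|\le|Q-1|\max(1,1/Q)$, it remains to bound the moments of $1_{\mathcal E_I}/Q$. We may take $\xi_i$ uniform, because $g_i$ is bounded.

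Condition on $R_I$, and let $\lambda_j$ be its truncated eigenvalues. Then $Q$ stochastically dominates $kZ/|N|^2$, where $N$ is standard normal in $\mathbb R^k$ and $Z:=\sum\lambda_jN_j^2/k$. On $\mathcal E_I$, concavity of the logarithm gives
$$Ee^{-yZ}=\prod_j(1+2y\lambda_j/k)^{-1/2}\le(1+2y/J)^{-J/4},\qquad y>0 .$$
As $J\to\infty$, every fixed negative moment of $Z$ is therefore bounded. This proves (a).

For (b) and (c), condition on the $\sigma$-field $\mathcal G$ generated by all the matrices $\xi_j\xi_j'$. Then $\xi_j$ is a $\mathcal G$-measurable vector times a sign $\varsigma_j$, and the signs are conditionally independent. Their conditional means satisfy $|\bar\varsigma_j|\le C|g_j(\xi_j)-g_j(-\xi_j)|$, so that $\|\bar\varsigma_j\|_r\le C_rk^{-1/2}$. We split each sign into $\varsigma_j-\bar\varsigma_j$ and $\bar\varsigma_j$. For scalars $c_j$ with $\sum a_jc_j^2\le1$, (A.1) gives the two bounds suited to these parts:
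$$\Big(\sum c_j^2a_j^2\rho_j^2\Big)^{1/2}\le k^{-1/2},\qquad \sum|c_j|a_j\rho_j\|\bar\varsigma_j\|_r\le C_rk^{-1/2}. \tag{A.9}$$

(b) Write $I_j:=I\cup\{j\}$. We have
$$\gamma_I=\sum_{j\notin I}a_j\eta_{j,I_j}R_{I_j}u_j .$$
The $j$th term is $\varsigma_j$ times a $\mathcal G$-measurable vector. By (a), (A.5) and Lemma A.2, its $L_r$ norm on $\mathcal E_I$ is at most $C_ra_j\rho_jk/\sqrt D$. Apply Khintchine's inequality to the centered signs and the triangle inequality to their means. By (A.9), $\|\gamma_I1_{\mathcal E_I}\|_r\le C_r\Lambda^{1/2}$.

Further,
$$\gamma_I-\gamma_{I_j}=a_j\eta_{j,I_j}(1-u_j'\gamma_{I_j})R_{I_j}u_j .$$
Hence
$$\|(\chi_I-\chi_{I_j})1_{\mathcal E}\|_r\le C_r\sqrt k\,a_j\rho_j(1+\rho_j\Lambda^{1/2})\le C_r(a_j^{1/2}+D^{-1/2})\to0 .$$
The complement of $\mathcal E$ contributes $o(1)$, by the moment bounds just proved.

(c) By summing over coordinates and rescaling, it is enough to treat scalars with $\sum a_ic_i^2=1$. We have $v_i=\sum_jM_{ij}$, where
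$$M_{ij}:=\omega_i1_{\{i=j\}}-\omega_i\omega_ju_i'G^{-1}u_j .$$
The Sherman–Morrison formula gives $M_{ii}=a_i\eta_i$ and, for $i\ne j$,
$$M_{ij}=-k\,a_ia_j\rho_i\rho_j\,\eta_j\,\eta_{i,\{i,j\}}\,\xi_i'R_{\{i,j\}}\xi_j .$$
By (a), the diagonal terms contribute $\sum a_ic_i$, with an $L_2$ error $O(D^{-1/2})$ on $\mathcal E$.

For $i\ne j$, the entry $M_{ij}$ is $\varsigma_i\varsigma_j$ times a $\mathcal G$-measurable variable, and
$$\|M_{ij}1_{\mathcal E}\|_r\le C_rkD^{-1/2}a_ia_j\rho_i\rho_j .$$
Splitting both signs turns $\sum_{i\ne j}c_iM_{ij}$ into four sums. In each, use conditional orthogonality for an index with a centered sign, and the triangle inequality for an index with a mean sign. By (A.9), each of the two indices contributes a factor $Ck^{-1/2}$. All four sums thus have $L_2$ norm $O(D^{-1/2})$ on $\mathcal E$. □

**Lemma A.4.** Let $\Phi_i(\xi,\chi)$ be one of
$$y_i(\xi),\qquad y_i(\xi)\,z'\chi,\qquad (z'\chi)^2,$$
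where $z=\sqrt k\,\xi$ and the vector functions $y_i$ are uniformly bounded in every $L_r(\sigma)$. If $\sum|c_i|\le C$ and $\sum c_i^2\to0$, then
$$\sum c_i\Phi_i(\xi_i,\chi_i)=\sum c_i\int\Phi_i(\xi,\chi)\,\sigma(d\xi)+o_p(1).$$

*Proof.* Let $E_i$ denote expectation over $\xi_i$ alone, and put
$$U_i:=\Phi_i(\xi_i,\chi_i)-E_i\Phi_i(\xi_i,\chi_i).$$
Define $U_i^j$ in the same way, with $\chi_{\{i,j\}}$ in place of $\chi_i$. By (A.5) and Lemma A.3(b), $\|U_i\|_2\le C$ and $\|U_i-U_i^j\|_2\to0$ uniformly.

For $j\ne i$, the variable $U_i^j$ does not depend on $\xi_j$, and $E_jU_j=0$. Therefore $E[U_i'U_j]=E[(U_i-U_i^j)'U_j]\to0$ uniformly, and $\sum c_iU_i\to0$ in $L_2$.

Finally, $E_i$ may be replaced by integration against $\sigma$, because $\|g_i-1\|_{L_2(\sigma)}\le Ck^{-1/2}$. In the resulting integrals, $\chi_i$ may be replaced by $\chi$, by Lemma A.3(b). □

*Proof of Proposition A.1.* By passing to subsequences, we may assume that either $k\to\infty$ or $k$ is constant.

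*Diverging dimension.* We work on $\mathcal E$. Lemma A.3(c) with $c_i=1$ gives $S\to1$ in probability. By (A.4), it is enough to prove the claims with $v_i$ in place of $\ell_i$.

For (a), Lemma A.3(c) deals with the constants $\int y_i\,d\sigma$, so we may assume that they vanish. By (A.5) and the bound on $|y_i|$,
$$\|y_i\|_{L_r(\sigma)}\le C_r\rho_i^2\{\min(k,q)/k\}^{1/2}\le C_r\rho_i^2\Lambda^{-1/2}.$$
Put
$$H:=\Lambda^{1/2}\sum a_i\rho_i\int y_iz'\,d\sigma,\qquad \tilde y_i(\xi):=\Lambda^{1/2}y_i(\xi)-\rho_iHz .$$
The coordinates of $z$ are orthonormal in $L_2(\sigma)$, so Bessel's inequality gives $|H|\le C$. Hence $\|\tilde y_i\|_{L_r(\sigma)}\le C_rB_i$, where $B_i:=\rho_i+\rho_i^2$ and $\sum a_iB_i^2\le C$. By construction,
$$\int\tilde y_i\,d\sigma=0,\qquad \sum a_i\rho_i\int\tilde y_iz'\,d\sigma=0. \tag{A.10}$$
Using $\sum v_iu_i=0$ and (A.8),
$$\sum v_iy_i(\xi_i)=\sum a_i\eta_i\big(\Lambda^{-1/2}-\rho_iz_i'\chi_i\big)\tilde y_i(\xi_i).$$
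Lemma A.3(a) lets us replace $\eta_i$ by one. Now apply Lemma A.4 to $\tilde y_i/B_i$, with coefficients $a_iB_i$ and $a_i\rho_iB_i$. Both sets of coefficients have bounded sums, and their sums of squares are at most $C\max a_i$ and $C/k$, respectively. By (A.10), both limits are zero. This proves (a).

Next we determine $|\chi|$. By (A.4) and (A.8),
$$S=\sum a_i(1-p_i)\eta_i^2\big(1-\Lambda^{1/2}\rho_iz_i'\chi_i\big)^2 .$$
Expand the square and replace $\eta_i$ by one. The constant terms sum to $1-\bar p$. The coefficients of $(z_i'\chi_i)^2$ are $p_i(1-p_i)/D$, which sum to one and are at most $1/D$. By the Cauchy–Schwarz inequality, the coefficients of the cross terms also satisfy the conditions of Lemma A.4. Thus $S=1-\bar p+|\chi|^2+o_p(1)$. Since $S\to1$,
$$|\chi|^2=\bar p+o_p(1). \tag{A.11}$$

For (b), put $c_i:=a_ip_i/(DV)$. By (A.3), $\sum c_i\le C$. Formula (A.8) becomes
$$v_i/V^{1/2}=\eta_i\big(a_i/V^{1/2}-c_i^{1/2}z_i'\chi_i\big). \tag{A.12}$$
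In particular, $\sum\|v_i1_{\mathcal E}\|_4^2\le CV$. By (A.5), we may therefore replace $\varphi_i(\xi_i)$ by $\bar\varphi_i:=\int\varphi_i\,d\sigma$. We may also replace $\eta_i$ by one. Along a subsequence, one of two cases occurs.

- If $\bar p\to0$, then (A.11) and Lemma A.3(b) give $\max_i\|\chi_i\|_r\to0$. All terms containing $\chi_i$ are negligible, and so is $\bar p\sum c_i$.
- If $\bar p$ is bounded below, then $c_i\le a_i/\bar p^{\,2}\to0$ uniformly. Lemma A.4 applies to the quadratic terms and to the cross terms.

In either case,
$$V^{-1}\sum v_i^2\bar\varphi_i=\sum\bar\varphi_i\big(a_i^2/V+c_i\bar p\big)+o_p(1),$$
which is (b).

For (c), use (A.12) again. First, $\sum a_i^2(\eta_i-1)^2/V\to0$ in probability. Second,
$$E\Big[1_{\mathcal E}\max_ic_i^2\eta_i^4(z_i'\chi_i)^4\Big]\le C\max_i\|\chi_i\|_8^4\sum c_i^2 ,$$
which tends to zero in both of the cases above.

*Constant dimension.* Now $b\to0$. Since $p_i^2=k^2a_i\cdot a_i\rho_i^4\le Ca_i$, the $p_i$ tend to zero uniformly. Hence $D\to k$, $\omega_i/a_i\to1$ uniformly, and $V\sim\sum a_i^2$ by (A.2).

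Put $\delta_i:=\int|g_i-1|\,d\sigma$. It is bounded and tends to zero with $\theta_i$, so $\sum a_i\delta_i^2\to0$. Suppose that $|y_i|\le B_i$ with $\sum a_iB_i^2\le C$. Then $\sum a_iy_i(\xi_i)$ has total variance at most $C\max a_i$. Its mean is within $\sum a_iB_i\delta_i\to0$ of $\sum a_i\int y_i\,d\sigma$.

Applying this law of large numbers to $u_i$ and $u_iu_i'$ gives $G\to I_k$ and $\gamma\to0$ in probability. Thus
$$v_i=a_i\{1+o_p(1)(1+\rho_i)\}\qquad\text{uniformly in }i.$$
This yields $S\to1$ and (a). By (A.2), it also yields $\sum(v_i-a_i)^2=o_p(V)$, and hence (c). Claim (b) follows, because the oscillation of $\varphi_i$ is bounded and tends to zero with $\theta_i$, while $\sum a_i^2\theta_i^2\le b\sum a_i^2$. □

*Proof of Theorem 3.1.* Condition on the angles. The $\xi_i$ are then independent, with densities proportional to $f(x\cos\theta_i+\xi\sin\theta_i)$, whose logarithms are $C\theta_i$-Lipschitz.

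Given $\varepsilon>0$, assumptions (ii)–(iv) provide sets of angles, of probability eventually at least $1-\varepsilon$, on which the hypotheses of Proposition A.1 hold uniformly. The proposition applies along every sequence of angles chosen from these sets. Its conclusions therefore hold in unconditional probability.

Define
$$y_i(\xi):=b^{-1}\{m(x\cos\theta_i+\xi\sin\theta_i)-m(x)-\theta_i\nabla m(x)'\xi\}.$$
By (1), the conditional bias is $b\sum\ell_iy_i(\xi_i)$. Taylor's theorem gives $|y_i|\le L\rho_i^2/2$.

A unit vector $e$ orthogonal to $x$ and $\xi$ is parallel along the geodesic from $x$ in the direction $\xi$. The derivative of $y_i$ along $e$ is therefore at most
$$b^{-1}L(\theta_i\sin\theta_i+\theta_i-\sin\theta_i)\le2L\rho_i^2$$
in absolute value. When $k=1$, the Lipschitz bound follows from the bound on $|y_i|$. Proposition A.1(a) with $q=1$ now gives (5).

The conditional variance is $\sum\ell_i^2s^2(X_i)$, so Proposition A.1(b) gives (6).

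By parts (b) and (c) of the proposition, (7) is equivalent to
$$\max_i\ell_i^2s^2(X_i)\Big/\sum\ell_j^2s^2(X_j)\to0\quad\text{in probability}.$$
This implies Lindeberg's condition. Conversely, suppose that the conditional laws converge to $N(0,1)$ along a sequence of designs on which the ratio has a positive limit $c^2$. By tightness, $N(0,1)$ is then the convolution of the law of $\pm c\epsilon_1$ with another law. Cramér's decomposition theorem forces $\epsilon_1$ to be Gaussian. A subsequence argument gives the necessity of (7).

Under (v), $m^\circ(\theta)-m(x)=\theta^2\Delta m(x)/(2k)+o(\theta^2)$ as $\theta\to0$, uniformly in $n$. The remainder is also $O(\theta^2)$ for all $\theta$. By (ii) and the Cauchy–Schwarz inequality, the remainders contribute $o_p(b)$ to (5). By (A.3), $\sum V_i\theta_i=O_p(b^{1/2}V)$, which lets us replace $(s^2)^\circ(\theta_i)$ by $s^2(x)$ in (6). This proves (8). □

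*Proof of Theorem 3.2.* Put $J:=k\cos^2\theta_*$. It is of order $\min\{k,\log(n/k)\}$, so it diverges. Let $\zeta_i:=\kappa_*(\cos\theta_i-\cos\theta_*)$.

Under a uniform design, $\cos\theta_i$ has the log-concave density $c_k(1-t^2)^{(k-2)/2}$, with $c_k\asymp\sqrt k$. Let $\nu$ be $n$ times the corresponding density of $\zeta_i$. Direct substitution gives, for $|\zeta|\le J/10$,
$$\nu(0)\asymp k/\sqrt J,\qquad -(\log\nu)'(\zeta)=1+O\{(1+|\zeta|)/J\},\qquad \theta/\theta_*=1+O(|\zeta|/J). \tag{A.13}$$
Under (i), the actual intensity is $\nu$ times a factor that is bounded above and below, and whose logarithm is Lipschitz in $\theta$. By (A.13) and log-concavity, the $k$th largest $\zeta_i$ is $O_p(\log J)$. Thus the $k$th smallest angle $\vartheta$ satisfies $\vartheta/\theta_*\to1$ in probability, and $\vartheta<\pi/2$ with probability tending to one.

Condition on $\vartheta$, and shift the $\zeta_i$ so that $\vartheta$ corresponds to zero. The other points form two independent iid samples, with $k-1$ points above zero and $n-k$ below. The unconditional probability of the cap of radius $\vartheta$ is $\{1+o_p(1)\}k/n$. By (A.13), their conditional intensity is therefore $k\{e^{-\zeta}+o(1)\}$, locally uniformly. By log-concavity, it is bounded everywhere by $Cke^{-\alpha_n\zeta}$, with $\alpha_n\to1$.

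Set $\varrho_i:=\theta_i^2/\vartheta^2$. It tends to one uniformly for bounded $\zeta_i$. It is always at most $C(1+|\zeta_i|)$, because $\kappa_*(1-\cos\vartheta)\to\infty$. Since $\sin\theta\ge\sqrt2\sin(\theta/2)$ on $[0,\pi/2]$, the probability that some $\varrho_i$ is below $1/4$ is at most $Ck2^{-k/2}$. We discard such points.

With $\Psi(y):=e^y/(1+e^y)$, we can write
$$p_i=\Psi(\beta\zeta_i+\log\varrho_i-u),$$
where $u$ is an increasing function of $\lambda$. Pass to a subsequence on which $1/\beta\to\alpha\in[0,1)$. For fixed $u$, substitute $y=\beta\zeta$ and use dominated convergence and Chebyshev's inequality. The variances are $O(\beta/k)$, so in probability
$$\frac\beta k\sum_{\zeta_i<0}p_i\to I_-(u):=\int_{-\infty}^0\Psi(y-u)e^{-\alpha y}\,dy,$$
$$\frac\beta k\sum_{\zeta_i\ge0}(1-p_i)\to I_+(u):=\int_0^\infty\{1-\Psi(y-u)\}e^{-\alpha y}\,dy,$$
$$\frac\beta k\sum p_i(1-p_i)\to\int_{-\infty}^\infty\Psi'(y-u)e^{-\alpha y}\,dy=1+\alpha\{I_-(u)-I_+(u)\}.$$
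The last equality follows by integrating by parts on each half-line.

Exactly $k$ points have $\zeta_i\ge0$, so (2) says that the first two sums agree. By monotonicity, its solution converges in probability to the unique root of $I_-=I_+$. A change $\delta$ in $u$ multiplies each $p_i(1-p_i)$ by a factor between $e^{-|\delta|}$ and $e^{|\delta|}$. Therefore $\beta D/k\to1$.

The bound $p_i\le\min\{1,C(1+|\zeta_i|)e^{\beta\zeta_i}\}$ and dominated convergence also give
$$\sum p_i\big(|\varrho_i-1|+|\varrho_i^{-1}-1|\big)=o_p(k).$$
Since $a_i\propto p_i/\varrho_i$, it follows that
$$\sum a_i|\theta_i^2-\theta_*^2|=o_p(\theta_*^2),\qquad \sum a_i\theta_i^4=O_p(\theta_*^4),\qquad \max a_i=O_p(1/k).$$
It also follows that $k\sum a_i^2$ and $\bar p$ are both equal to $\sum p_i^2/k+o_p(1)=1-1/\beta+o_p(1)$. Thus
$$V\sim\frac{1-1/\beta}{k}+\frac{\beta(1-1/\beta)^2}{k}=\frac{\beta-1}{k}.$$
This verifies (ii)–(iv) and (7). The stated expansions follow from (5) and (6), because $|m^\circ(\theta)-m^\circ(\theta_*)|\le L|\theta^2-\theta_*^2|/2$ and $\max_iV_i/a_i=O_p(V)$.

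For the last claim, return to the unconditional $\zeta_i$. Now $\log k=o(J)$. Given $M>0$, choose $\zeta^*$ so that the expected number of points above it is $M$. By (A.13), $\zeta^*=O(\log k)$, and the intensity is at most $CMe^{-\alpha_n(\zeta-\zeta^*)}$ with $\alpha_n\to1$.

With probability at least $1-e^{-M}$, some point exceeds $\zeta^*$. On this event,
$$\sum w_i\big/\max w_i\le\#\{i:\zeta_i>\zeta^*\}+\sum_{\zeta_i\le\zeta^*}e^{\beta(\zeta_i-\zeta^*)},$$
and the right side has expectation at most $CM$. Hence $\sum w_i/\max w_i=O_p(1)$. The local constant variance is at least $L^{-1}(\max w_i/\sum w_i)^2$, which proves the claim. □

*Proof of Theorem 4.1.* Write $\sum\ell_iY_i=\mu(x)+B+Z$, where
$$B:=\sum\ell_i\mu(X_i)-\mu(x),\qquad Z:=\sum\ell_i\{Y_i-\mu(X_i)\}.$$
Define $y_i$ as in the proof of Theorem 3.1, with $\mu$ in place of $m$. The bounds obtained there hold for every projection $e'y_i$. By (9), Proposition A.1(a) applies, and gives
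$$B=b\,\Delta\mu(x)/(2k)+o_p(b).$$
Proposition A.1(b), with $\varphi_i=1$ and $\varphi_i=\theta_i$, and (A.3) give
$$\operatorname{var}[Z\mid\mathcal X]=V\Sigma(x)+o_p(V)$$
in trace norm. The summands of $Z$ are conditionally independent, centered and bounded by $2|\ell_i|$. Hence $E[|Z|^4\mid\mathcal X]=O_p(V^2)$.

Define $\mathcal R$ by
$$\frac{\mu(x)+h}{|\mu(x)+h|}=\boldsymbol m(x)+\frac{Ph}{|\mu(x)|}+\mathcal R(h).$$
The normalization map has dimension-free bounds on its second derivative near $\mu(x)$, and it takes unit values everywhere. Thus $|\mathcal R(h)|\le C|h|^2$ for all $h$. For $|B|\le|\mu(x)|/4$, the same two facts give
$$|\mathcal R(B+Z)-\mathcal R(B)|\le C(|B|+|Z|)|Z| .$$

The first bound gives $E[\mathcal R(B+Z)\mid\mathcal X]=O_p(b^2+V)$, which proves the bias formula. The second shows that $\mathcal R(B+Z)$ has total conditional variance $O_p\{(b^2+V)V\}=o_p(V)$. The variance formula follows by the Cauchy–Schwarz inequality. Under (7), Proposition A.1(c) gives $\max|\ell_i|=o_p(V^{1/2})$, so Lindeberg's theorem applies to $e'PZ$. □

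## REFERENCES

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005), "Limit Theorems for Sums of Random Exponentials," *Probability Theory and Related Fields*, 132, 579–612.

Biroli, G., and Mézard, M. (2024), "Kernel Density Estimators in Large Dimensions," arXiv:2408.05807.

Cheng, C., and Montanari, A. (2024), "Dimension Free Ridge Regression," *The Annals of Statistics*, 52, 2879–2912.

Cheng, M.-Y., and Wu, H.-T. (2013), "Local Linear Regression on Manifolds and Its Geometric Interpretation," *Journal of the American Statistical Association*, 108, 1421–1434.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020), "Precise Expressions for Random Projections: Low-Rank Approximation and Randomized Newton," *Advances in Neural Information Processing Systems*, 33.

Di Marzio, M., Panzera, A., and Taylor, C. C. (2014), "Nonparametric Regression for Spherical Data," *Journal of the American Statistical Association*, 109, 748–763.

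El Karoui, N. (2009), "Concentration of Measure and Spectra of Random Matrices: Applications to Correlation Matrices, Elliptical Distributions and Beyond," *The Annals of Applied Probability*, 19, 2362–2405.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013), "On Robust Regression With High-Dimensional Predictors," *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

García-Portugués, E., Van Keilegom, I., Crujeiras, R. M., and González-Manteiga, W. (2016), "Testing Parametric Models in Linear-Directional Regression," *Scandinavian Journal of Statistics*, 43, 1178–1191.

Haff, L. R. (1979), "An Identity for the Wishart Distribution With Applications," *Journal of Multivariate Analysis*, 9, 531–544.

Im, C. J. (2026), "Local Fréchet Regression With Polyspherical Predictors: Uniform Convergence Rates and Factor Selection," arXiv:2611.13240.

Im, C. J., and Jeon, J. M. (2026), "Local Fréchet Regression With Riemannian Predictors," arXiv:2607.24293.

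Lafferty, J., and Wasserman, L. (2008), "Rodeo: Sparse, Greedy Nonparametric Regression," *The Annals of Statistics*, 36, 28–63.

Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence, RI: American Mathematical Society.

Lin, L., St. Thomas, B., Zhu, H., and Dunson, D. B. (2017), "Extrinsic Local Regression on Manifold-Valued Data," *Journal of the American Statistical Association*, 112, 1261–1273.

Marchenko, V. A., and Pastur, L. A. (1967), "Distribution of Eigenvalues for Some Sets of Random Matrices," *Mathematics of the USSR-Sbornik*, 1, 457–483.

Meilán-Vila, A., Francisco-Fernández, M., Crujeiras, R. M., and Panzera, A. (2021), "Nonparametric Multiple Regression Estimation for Circular Response," *TEST*, 30, 650–672.

Misiakiewicz, T., and Saeed, B. (2024), "A Non-Asymptotic Theory of Kernel Ridge Regression: Deterministic Equivalents, Test Error, and GCV Estimator," arXiv:2403.08938.

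Pastur, L., and Shcherbina, M. (2011), *Eigenvalue Distribution of Large Random Matrices*, Providence, RI: American Mathematical Society.

Ruppert, D., and Wand, M. P. (1994), "Multivariate Locally Weighted Least Squares Regression," *The Annals of Statistics*, 22, 1346–1370.

Zavatone-Veth, J. A., and Pehlevan, C. (2024), "Nadaraya-Watson Kernel Smoothing as a Random Energy Model," arXiv:2408.03769.
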